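# The Choice of the Negative Class in Multi-Positive and Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-positive and unlabeled (MPU) learning, one of $k$ classes, the negative class, has no labeled examples. Existing guarantees fix this class in advance. We ask how many classes of one distribution can be expensive to leave unlabeled, and we show that all $k$ choices share a single error budget. Consider realizable data, a hypothesis class of DS dimension $d$, and labeled and unlabeled sample sizes $n$ and $n_u$. The error in excess of the supervised guarantee, *summed over all choices of the negative class*, is of order at most $d\log(en/d)/(n_u\log(1+n/n_u))$, whatever $k$ is. We prove matching lower bounds for linear classifiers. When $n_u\ge n$, the optimal ratio of MPU error to supervised error is of order $\log(en/d)$ for the worst negative class and $1+\log(en/d)/k$ for an average one. We also give a shared budget for noisy labels and arbitrary supervised algorithms.

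## 1 Introduction

The MPU problem of [Xu *et al.*, 2017] is to learn a $k$-class classifier from labeled examples of $k-1$ classes and an unlabeled sample of the whole population. A mail filter, for example, may have labeled messages of every kind but one. That work bounds the generalization error of a linear method by $k\sqrt k$ times a supervised bound. It also reports an experiment in which each class takes a turn as the negative class, and the accuracy changes little.

Later work gives other risk estimators and error bounds [Shu *et al.*, 2020; Li *et al.*, 2025], and rates for high-dimensional multinomial models [Zheng and Raskutti, 2023]. For realizable binary data of VC dimension $d$, [Liu *et al.*, 2002] showed that $O(d\log(1/\varepsilon)/\varepsilon)$ examples of each kind suffice for error $\varepsilon$. [Mansouri and Ben-David, 2025] proved lower bounds without the logarithm. With all labels available, the optimal multi-class error is of order $d/n$, where $d$ is the DS dimension [Pabbaraju, 2026].

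The positive-unlabeled analyses above all fix the negative class. They therefore allow a distribution on which every class is as costly to hide as in the worst case. To our knowledge, whether such a distribution exists has not been asked.

Here we show that it does not: the extra errors of all $k$ problems together are no larger, up to a constant, than the worst-case error of one binary problem. In particular, with as much unlabeled as labeled data, only $O(\log(en/d))$ classes can have error above $3d/n$, however many classes there are. The reason is that one sequential forecaster can describe the missing examples of any class, and the $k$ description lengths add up to at most twice its total log loss. We turn these descriptions into classifiers and prove that the resulting rates are optimal in both sample sizes.

## 2 Problem Formulation

Let $P$ be a distribution on $\mathcal X\times[k]$, $k\ge2$, with marginal $P_X$, class priors $\pi_l$, and $\eta_l(x)=P(y=l\mid x)$. Write $R(f)=P(f(x)\ne y)$. Logarithms are natural, and all maps are assumed measurable.

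A sample *of size $n$* consists of a Poisson($n$) number of independent draws. This convention lets us split samples into independent parts. A sample of exactly $2n$ draws can simulate it except with probability $e^{-n/3}$.

### 2.1 Each Class as the Negative Class

When class $j$ is negative, the learner receives:

- a labeled sample $S$ of size $n$ from $P$, with the examples of class $j$ deleted;
- an independent unlabeled sample of size $n_u$ from $P_X$;
- the index $j$ and, as in [Xu *et al.*, 2017], the class priors.

It outputs $\hat f_j$. We study the vector of errors $\varepsilon_j=E\,R(\hat f_j)$, $j\in[k]$, for one distribution $P$.

We call $P$ *realizable* by $H\subseteq[k]^{\mathcal X}$ if $R(h)=0$ for some $h\in H$. A *pseudo-cube* is a nonempty set of vectors in which every vector has, for each coordinate, a neighbor that differs from it only there. The *DS dimension* of $H$ is the largest number of points on which the restriction of $H$ contains a pseudo-cube [Daniely and Shalev-Shwartz, 2014]. Let the integer $d\ge1$ bound this dimension. We use two known results.

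**(F1)** [Pabbaraju, 2026]. The one-inclusion algorithm $A$ is symmetric in its data and makes at most $d$ leave-one-out mistakes on every finite sample labeled by a member of $H$. We extend $A$ arbitrarily to other samples.

**(F2)** [Hanneke *et al.*, 2026]. A subset of $[s]^M$ of DS dimension at most $d$ has at most $\sum_{i\le d}\binom Mi(s-1)^i$ elements.

For a Poisson process $T$ with finite intensity $\mu$, we use the Mecke formula and the exponential formula [Last and Penrose, 2017]:

$$E\sum_{z\in T}F(z,T\setminus z)=\int E\,F(z,T)\,\mu(dz),\qquad E\,e^{\sum_{z\in T}u(z)}=e^{\int(e^u-1)\,d\mu}.$$

If $\mu$ is concentrated on the graph of some $h\in H$, then (F1) and the Mecke formula give

$$E\,\mu\{(x,y):A(T)(x)\ne y\}\le d.\tag{1}$$

In particular, supervised learning achieves error $d/n$.

### 2.2 Completing the Sample

Fix a nonempty set $K\subseteq[k]$. Put $\bar y=y$ for $y\in K$ and $\bar y=0$ otherwise, and let $\bar\eta(x)$ be the law of $\bar y$ given $x$.

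A *forecaster* assigns positive probabilities $q(\cdot\mid x,T)$ to the values of $\bar y$, given $x$ and a labeled history $T$. It may use independent side information that is available for every negative class $j\in K$ and whose law does not depend on $j$. Its *redundancy at size $m$* is

$$\Gamma=E\sum_i \mathrm{KL}\big(\bar\eta(x_i)\,\|\,q(\cdot\mid x_i,T_{<i})\big),$$

where $T=((x_i,y_i))_i$ is a fully labeled sample of size $m$.

Suppose $j\in K$ is negative. Take labeled and unlabeled samples, both of size $m$, and scan their union in random order. Build a sequence $T$ as follows. Append each labeled example. At an unlabeled point $x$, append $(x,j)$ with probability $q(j\mid x,T)$, using the current $T$. We call the result a *completion*, and write $Q_j$ for its law given the data, the order and the side information.

Let $\rho_j$ be the law obtained by using $\eta_j(x)$ in place of $q(j\mid x,T)$. This amounts to appending the unlabeled points whose hidden label is $j$, so it produces a genuine fully labeled sample of size $m$. The learner knows $Q_j$ but not $\rho_j$. The *information cost* of class $j$ is

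$$I_j=E\,\mathrm{KL}(\rho_j\|Q_j).$$

### 2.3 Detector Construction

A *detector* for class $j$ is a map $\phi:\mathcal X\to\{0,1\}$. Its false alarm and miss probabilities are

$$\alpha_j(\phi)=P(y\ne j,\ \phi(x)=1),\qquad \beta_j(\phi)=P(y=j,\ \phi(x)=0).$$

Let $S'$ be a fresh labeled sample of size $n'$. For $B\subseteq[k]$ and a completion $T$, let $f_B$ be the output of $A$ on the examples of $S'$ with labels in $B$ together with those of $T$ with labels outside $B$. Define

$$\phi_{j,T}(x)=1\iff f_B(x)=j\text{ for at least }3/4\text{ of the sets }B\subseteq[k]\setminus\{j\}.\tag{2}$$

This uses no class-$j$ example of $S'$.

Now let $Q$ be a distribution on finitely many detectors. Take a fresh labeled sample $V$ of size $n'$, with class $j$ deleted, and a fresh unlabeled sample $U$ of size $m$. Put $\lambda=\frac12\log(1+\frac{n'}{4m})$ and

$$\hat Q(\phi)\propto Q(\phi)\exp\Big(\lambda\sum_{x\in U}\phi(x)-\sum_{(x,y)\in V}\phi(x)\Big),\qquad \hat\phi(x)=\mathbf 1\Big\{\hat Q[\phi(x)]\ge\frac1{1+e^\lambda}\Big\}.\tag{3}$$

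Here $\hat Q[\cdot]$ denotes the average over $\phi\sim\hat Q$. Algorithm 1 combines these steps.

**Algorithm 1** MPU learning with negative class $j$

1. Set $K=\{l:\pi_l\ge(d/n)^2\}$, $m=\min(n,n_u)/4$ and $n'=n/4$. If $j\notin K$ or $m<d$, set $\hat\phi_j=0$ and go to step 6.
2. Split off independent parts of the data: labeled parts of sizes $m,m,n',n'$, and three unlabeled parts of size $m$.
3. From one labeled and one unlabeled part of size $m$, build the forecaster of Lemma 1 below.
4. From a second such pair, form $Q_j$. Let $Q$ be the law of $\phi_{j,T}$ for $T\sim Q_j$, using a part of size $n'$ as $S'$.
5. Compute $\hat\phi_j$ by Eq.(3) from the remaining parts.
6. Output $\hat f_j(x)=j$ if $\hat\phi_j(x)=1$, and $\hat f_j(x)=A(S)(x)$ otherwise.

## 3 Theoretical Analysis

We first bound the information costs and then convert them into errors. The proofs are in Appendices A–F.

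**Theorem 1.** *For every $P$ and every forecaster, $\sum_{j\in K}I_j\le2\Gamma$.*

This statement is in the spirit of Han's inequality [Han, 1978]. The next lemma supplies a good forecaster. Its proof combines covers built from unlabeled data [Hopkins *et al.*, 2022] with label menus [Brukhim *et al.*, 2022].

**Lemma 1.** *Let $m\ge d$. There is a forecaster with $\Gamma\le4d\log(4|K|m/d)$ for every realizable $P$. Its side information is an unlabeled sample of size $m$ and the examples with labels outside $K$ in a labeled sample of size $m$.*

The detectors built from a genuine sample also share their errors.

**Lemma 2.** *Let $P$ be realizable, and let $S'$ and $T$ be independent fully labeled samples of sizes $n'$ and $m$. Then*

$$\sum_{j=1}^kE\big[n'\alpha_j(\phi_{j,T})+m\beta_j(\phi_{j,T})\big]\le8d.$$

The weights in Eq.(3) compete with any detector. We use the usual analysis of exponential weights [Catoni, 2007], together with a leave-one-out step that gains the factor $\lambda$.

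**Lemma 3.** *For every fixed $Q$ and every $\phi_0$ in its support,*

$$E\big[\alpha_j(\hat\phi)+\beta_j(\hat\phi)\big]\le\frac2{\lambda m}\Big(n'\alpha_j(\phi_0)+\lambda m\beta_j(\phi_0)+\log\frac1{Q(\phi_0)}\Big).$$

Combining these statements gives the main result. Write $[u]_+=\max(u,0)$ and

$$\Lambda=\log\frac{en}d,\qquad N=n_u\log\Big(1+\frac n{n_u}\Big).$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. For every $k$, every $H$ of DS dimension at most $d$, all $n,n_u\ge d$ and every realizable $P$, Algorithm 1 satisfies*

$$\sum_{j=1}^k\Big[\varepsilon_j-\frac dn-\frac{d^2}{n^2}\Big]_+\le C\,\frac{d\Lambda}N.\tag{4}$$

Hence the $r$-th largest of the $\varepsilon_j$ is at most $2d/n+Cd\Lambda/(rN)$, and their mean obeys the same bound with $r=k$. If $n_u\ge n$, then $n\log2\le N\le n$. If also $n/d\to\infty$ and $k/\Lambda\to\infty$, the mean error is at most $(1+o(1))d/n$. This is the supervised guarantee, including its constant.

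Sharing does not require realizability. Let $f^*$ be a Bayes classifier and $\Delta(f)=R(f)-R(f^*)$.

**Theorem 3.** *Fix a supervised algorithm, a forecaster with $K=[k]$ and no side information, and $0<\theta\le1/2$. There is an MPU learner, using labeled and unlabeled samples of size $n+m$, with the following property. For any $P$, let $\Delta_0$ be the expected excess risk of the algorithm and $\Gamma$ the redundancy of the forecaster, both at size $n$. Then $\Delta_j=E\,\Delta(\hat f_j)$ satisfies*

$$\sum_{j=1}^k[\Delta_j-\Delta_0-5\theta]_+\le\frac{2\Gamma}{\theta m}.$$

*If the largest $\eta_l(x)$ always exceeds the second largest by at least $\tau>0$, then also*

$$\sum_{j=1}^k\big[(1-5\theta/\tau)\Delta_j-\Delta_0\big]_+\le\frac{2\Gamma}{\theta m}.$$

For example, if $\eta$ belongs to a known family of $M$ positive conditional models, the uniform Bayes mixture has $\Gamma\le\log M$. With $m=n$ and a suitable $\theta$, an average negative class then adds $O(\sqrt{\log M/(kn)})$ to the risk of any supervised algorithm.

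## 4 Tightness on the Linear Model

The model of [Xu *et al.*, 2017] predicts $\arg\max_l\langle\mathbf Wx,\mathbf z_l\rangle$, where $x\in\mathbb R^p$ and the $\mathbf z_l$ are the vertices of a regular simplex centered at the origin. These scores range over all $k$-tuples of linear functions that sum to zero. Subtracting the mean score does not change a prediction, so the model is the class $H_{\rm lin}$ of all maximizers of $k$ linear scores. We break ties by the smallest index. The next theorem is proved in Appendix G.

**Theorem 4.** *Let $p\ge7$, $d=k(p+1)$ and $n,n_u\ge d$. The DS dimension of $H_{\rm lin}$ is at most $d$. There is an absolute constant $c>0$ such that, for every MPU learner:*

*(a) some realizable $P$ has at least $k/2$ classes with $\varepsilon_j\ge cd/n$, even if no labeled examples are deleted;*

*(b) for each integer $1\le s\le k/2$, some realizable $P$ has at least $s/2$ classes with $\varepsilon_j\ge cd\Lambda/(sN)$.*

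Thus the whole budget in Eq.(4) can fall on one class or be spread over many. Apply (b) with $s=2r-1$, and with $s=1$ for the mean. Together with (a) and Theorem 2, this gives the minimax rates.

**Corollary 1.** *In the setting of Theorem 4, let $\varepsilon_{(r)}$ be the $r$-th largest error, where $1\le r\le(k+2)/4$. Then*

$$\inf_{\text{learner}}\ \sup_P\ \varepsilon_{(r)}=\Theta\Big(\frac dn+\frac{d\Lambda}{rN}\Big),\qquad \inf_{\text{learner}}\ \sup_P\ \frac1k\sum_j\varepsilon_j=\Theta\Big(\frac dn+\frac{d\Lambda}{kN}\Big).$$

Table 1 shows two regimes. In the second, the unlabeled sample is only as large as an average class.

*Table 1: Order of the ratio of minimax MPU error to minimax supervised error.*

| Unlabeled size | Hardest negative class | $r$-th hardest | Mean over classes |
|---|---|---|---|
| $n_u\ge n$ | $\Lambda$ | $1+\Lambda/r$ | $1+\Lambda/k$ |
| $n_u=n/k$ | $k\Lambda/\log k$ | $1+k\Lambda/(r\log k)$ | $1+\Lambda/\log k$ |

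These are ratios of optimal realizable errors. The factor $k\sqrt k$ of [Xu *et al.*, 2017] is a different quantity, a ratio of two upper bounds for a surrogate loss.

Theorem 2 is also tight for every pair $(d,k)$. Take the functions on $\mathbb N$ that give label 1 to at most $d$ points and label 2 to the rest, and use the construction of Appendix G with $s=1$ and $d$ cells. For $k=2$, the worst-case error of binary positive-unlabeled learning is therefore $\Theta(d\Lambda/N)$. In particular, the logarithm in the bound of [Liu *et al.*, 2002] is necessary.

## 5 Conclusion

A missing class can be expensive, but the classes of one distribution cannot all be expensive. Their extra errors share a budget that does not depend on $k$, and we have determined this budget up to a constant for realizable data. The results concern expected error, with labeled class sizes proportional to the priors. Our learners enumerate completions and are not computationally efficient, and we do not claim that the bounds for noisy labels are optimal.

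## A Proof of Theorem 1

Write $\mathrm{kl}(a,b)$ for the divergence between Bernoulli laws. For probability vectors $u,v$ with $v$ positive, we claim that

$$\sum_l\mathrm{kl}(u_l,v_l)\le2\,\mathrm{KL}(u\|v).\tag{5}$$

This is equivalent to a concavity result of [Vontobel, 2013], and we include a proof. Put $w=u-v$ and $p=v+tw$ for $0\le t<1$. Let $F(t)$ be the right side of Eq.(5) minus the left side, with $p$ in place of $u$. Then $F(0)=F'(0)=0$ and

$$F''(t)=\sum_l\frac{w_l^2}{p_l}\psi(p_l),\qquad \psi(a)=\frac{1-2a}{1-a}.$$

If every $p_l\le1/2$, all terms are nonnegative. Otherwise, say $p_1=1-s$ with $s<1/2$. The first term equals $-\psi(s)w_1^2/s$. Since $\psi$ is decreasing and $\psi(s)>0$, Cauchy–Schwarz bounds the sum of the other terms below by

$$\psi(s)\sum_{l>1}w_l^2/p_l\ge\psi(s)w_1^2/s.$$

So $F''\ge0$, and Eq.(5) follows by continuity at $t=1$.

Generate the scanning order by independent uniform times in $[0,1]$, and give the unlabeled points hidden labels. Let $T^*$ consist of the labeled examples and the unlabeled points with hidden label $j$. Its conditional law is $\rho_j$. Unconditionally it is a Poisson process of intensity $mP\otimes dt$, independent of the side information, *whichever $j\in K$ is negative*.

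The chain rule for divergence gives

$$I_j=E\sum_{(x,t)\text{ unlabeled}}\mathrm{kl}\big(\eta_j(x),q(j\mid x,T^*_{<t})\big).$$

A point at time $t$ does not affect $T^*_{<t}$. So, for an independent $X\sim P_X$, the Mecke formula gives

$$I_j=m\int_0^1E\,\mathrm{kl}\big(\eta_j(X),q(j\mid X,T^*_{<t})\big)dt,\qquad \Gamma=m\int_0^1E\,\mathrm{KL}\big(\bar\eta(X)\|q(\cdot\mid X,T^*_{<t})\big)dt.$$

Sum over $j\in K$ and apply Eq.(5). ∎

## B Proof of Lemma 1

Run $A$ on the labeled side information to obtain $g_0$. Define the menu $\mathcal M(x)=K\cup\{g_0(x)\}$ and the set $G=\{(x,y):y\in\mathcal M(x)\}$. Eq.(1), applied to the restriction of $mP$ to labels outside $K$, gives $E\,P(G^c)\le d/m$.

Let $x_1,\dots,x_M$ be the unlabeled side information, and put $\gamma=d/(2m)\le1/2$. For $J\subseteq[M]$, let $Z_J$ be the set of labelings $z$ of $(x_i)_{i\notin J}$ that are realized by $H$ and satisfy $z_i\in\mathcal M(x_i)$. Renaming labels separately in each coordinate preserves DS dimension, so (F2) gives

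$$|Z_J|\le\sum_{i\le d}\binom Mi|K|^i\le(|K|/\gamma)^de^{\gamma M}.$$

Each pair $(J,z)$ with $z\in Z_J$ defines an expert $g=A((x_i,z_i)_{i\notin J})$. Give it weight $\gamma^{|J|}(1-\gamma)^{M-|J|}/|Z_J|$. These weights sum to at most one. At $x$, the expert assigns probability $\gamma/|K|$ to each value of $\bar y$ other than $\overline{g(x)}$. It assigns the rest, which is at least $1-\gamma$, to $\overline{g(x)}$.

Let $q$ be the Bayes mixture of the experts. Its total log loss is at most that of any expert plus the logarithm of that expert's inverse weight. Labels are deterministic, so $\Gamma$ is the expected total log loss of $q$.

Consider the expert $g^*$ for which $J=\{i:(x_i,y_i)\notin G\}$ and $z$ consists of the hidden labels $y_i$. Then $E|J|\le d$. Given $g_0$, its training set is Poisson with intensity $mP|_G$. Eq.(1) and the bound on $P(G^c)$ give $E\,R(g^*)\le2d/m$.

Since $-\log(1-\gamma)\le2\gamma$, the expected logarithm of its inverse weight is at most $2d\log(|K|/\gamma)+3\gamma m$. Its expected log loss on an independent sample of size $m$ is at most $2d\log(|K|/\gamma)+2\gamma m$. Therefore

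$$\Gamma\le4d\log(2|K|m/d)+5d/2\le4d\log(4|K|m/d).\qquad∎$$

## C Proof of Lemma 2

Let $B$ be a uniform subset of $[k]$, and fix $(x,y)$.

Suppose $j\ne y$ and $\phi_{j,T}(x)=1$. Among the sets that omit $j$, at least $3/4$ have $f_B(x)=j$, and half contain $y$. So at least $1/4$ have both properties, and $\Pr_B(y\in B,f_B(x)=j)\ge1/8$. Summing over $j$ gives

$$\sum_{j\ne y}\phi_{j,T}(x)\le8\Pr_B(y\in B,\ f_B(x)\ne y).$$

If $\phi_{y,T}(x)=0$, more than $1/4$ of the sets that omit $y$ have $f_B(x)\ne y$. Hence

$$1-\phi_{y,T}(x)\le8\Pr_B(y\notin B,\ f_B(x)\ne y).$$

Multiply these inequalities by $n'$ and $m$ respectively, add them, and integrate over $P$. The right side becomes $8E_B\,\mu_B\{f_B(x)\ne y\}$, where $\mu_B$ equals $n'P$ on labels in $B$ and $mP$ on the others. The training set of $f_B$ is Poisson with intensity $\mu_B$, so Eq.(1) finishes the proof. ∎

## D Proof of Lemma 3

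We use the variational formula

$$\log Q[e^F]=\max_\rho\{\rho[F]-\mathrm{KL}(\rho\|Q)\},\tag{6}$$

whose maximizer is proportional to $e^FQ$.

Give $U$ hidden labels. Let $a(\phi)$ and $a'(\phi)$ count the false alarms of $\phi$ on $V$ and on $U$, and let $b(\phi)$ count its misses on $U$. The number of class-$j$ points in $U$ does not depend on $\phi$, so $\hat Q\propto e^{-a+\lambda a'-\lambda b}Q$. Comparing $\hat Q$ with the point mass at $\phi_0$ in Eq.(6) gives

$$\hat Q[a-\lambda a'+\lambda b]+\mathrm{KL}(\hat Q\|Q)\le a(\phi_0)+\lambda b(\phi_0)+\log\frac1{Q(\phi_0)}.$$

Our choice of $\lambda$ ensures that $m(e^\lambda-1)\le n'/8$. Thus, for each fixed $\phi$,

$$E\,e^{-a+\lambda a'}=\exp\big(-\alpha_j\{n'(1-e^{-1})-m(e^\lambda-1)\}\big)\le e^{-n'\alpha_j/2}.$$

By Eq.(6) and Jensen's inequality, $E\,\hat Q[-a+\lambda a'+n'\alpha_j/2]\le E\,\mathrm{KL}(\hat Q\|Q)$. Adding this to the expectation of the comparison above gives

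$$E\,\hat Q[n'\alpha_j/2+\lambda b]\le n'\alpha_j(\phi_0)+\lambda m\beta_j(\phi_0)+\log\frac1{Q(\phi_0)}.\tag{7}$$

For false alarms, note that $\lambda(1+e^\lambda)\le e^{2\lambda}-1=n'/(4m)$. Markov's inequality then gives

$$\alpha_j(\hat\phi)\le(1+e^\lambda)\hat Q[\alpha_j]\le\frac{n'}{4\lambda m}\hat Q[\alpha_j].$$

For misses, put $s=\hat Q[\phi(x)]$. If $x$ is added to $U$, the new weight of $\{\phi:\phi(x)=0\}$ is $(1-s)/(1-s+se^\lambda)$. This exceeds $1/2$ whenever $\hat\phi(x)=0$. The Mecke formula for the class-$j$ points of $U$ therefore gives

$$E\,\hat Q[b]\ge\frac m2E\,\beta_j(\hat\phi).$$

The last two inequalities and Eq.(7) prove the lemma. ∎

## E Proof of Theorem 2

We may assume $n_u\le n$, since reducing a larger $n_u$ to $n$ changes $N$ by a factor of at most $1/\log2$.

Put $e_j=E[\alpha_j(\hat\phi_j)+\beta_j(\hat\phi_j)]$. If $\hat f_j$ errs at $(x,y)$, then either the detector errs, or $y\ne j$ and $A(S)$ errs. Eq.(1) gives

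$$\varepsilon_j\le d/n+e_j.$$

If $m<d$, all detectors are zero and $\sum_je_j=\sum_j\pi_j=1$. Also $N\le4d\log(1+n/d)\le4d\Lambda$, so Eq.(4) holds with $C=4$.

Now let $m\ge d$. For $j\notin K$ we have $e_j=\pi_j<(d/n)^2$, so it remains to bound $\sum_{j\in K}e_j$. Since $|K|\le(n/d)^2$ and $m\le n/4$, Lemma 1 gives $\Gamma\le12d\Lambda$.

Labels are deterministic, so $\rho_j$ is the point mass at the true completion $T^*$, and $I_j=E\log(1/Q_j(T^*))$. Condition on all parts of the data except $V$ and $U$. Apply Lemma 3 with $\phi_0=\phi_{j,T^*}$, for which $Q(\phi_0)\ge Q_j(T^*)$.

Regard $S'$ as a full sample before deletion. Then the law of $(S',T^*)$ does not depend on $j$, so Lemma 2 applies to the sum. With Theorem 1 and $\max(1,\lambda)\le\Lambda$, we obtain

$$\sum_{j\in K}e_j\le\frac2{\lambda m}\big(8d\max(1,\lambda)+2\Gamma\big)\le\frac{64d\Lambda}{\lambda m}.$$

Finally, concavity of the logarithm gives $\lambda m=\frac{n_u}8\log(1+\frac n{4n_u})\ge N/32$. ∎

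## F Proof of Theorem 3

Form $Q_j$ from parts of size $n$, and let $V,U$ be the remaining parts of size $m$. Write $f_T$ for the output of the supervised algorithm on $T$, conditioning on its internal randomness. Define

$$L(f)=\sum_{(x,y)\in V}\big(\mathbf 1\{f(x)=j\}-\mathbf 1\{f(x)=y\}\big)+\sum_{x\in U}\mathbf 1\{f(x)\ne j\}.$$

Then $E\,L(f)=mR(f)$, which is the risk identity of [Xu *et al.*, 2017]. The learner draws $T$ from $\hat Q_j\propto e^{-\theta L(f_T)}Q_j$ and outputs $f_T$.

Put $Z(f)=L(f)-L(f^*)$ and $\delta(f)=P_X(f\ne f^*)$. The summands of $Z(f)$ vanish where $f=f^*$, and their absolute values are at most 2 on $V$ and 1 on $U$. The exponential formula and the inequality $e^v\le1+v+v^2$ for $|v|\le1$ give

$$E\,e^{-\theta Z(f)}\le\exp\big(-\theta m\Delta(f)+5\theta^2m\delta(f)\big).$$

Apply Eq.(6) with Jensen's inequality, and then compare $\hat Q_j$ with $\rho_j$, which is independent of $V$ and $U$:

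$$\theta m\,E\,\hat Q_j[\Delta-5\theta\delta]\le E\big(\hat Q_j[\theta Z]+\mathrm{KL}(\hat Q_j\|Q_j)\big)\le\theta m\Delta_0+I_j.$$

We always have $\delta\le1$, and under the gap condition $\delta\le\Delta/\tau$. Theorem 1 now gives both claims. ∎

## G Proof of Theorem 4

**The dimension.** We use the minimum-norm idea of [Daniely and Shalev-Shwartz, 2014]. Suppose $H_{\rm lin}$ contains a pseudo-cube on more than $d$ points. After adding small biases to remove ties and rescaling, each vertex $v$ is realized with margin 1 by affine scores with parameter in $\mathbb R^d$. Let $w_v$ be the unique such parameter of least norm, and choose $v$ to maximize $\|w_v\|$.

By the optimality conditions and Carathéodory's theorem for cones, $w_v$ is already the least-norm solution of at most $d$ margin constraints. Some point appears in none of them. Let $v'$ be a neighbor of $v$ at that point. Then $w_{v'}\ne w_v$ satisfies those constraints, so $\|w_{v'}\|>\|w_v\|$, a contradiction.

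**The instances.** We hide a few negative points among many positive ones, as in [Mansouri and Ben-David, 2025]. Call $s$ of the labels *guests*, and give each guest its own $\lfloor k/(2s)\rfloor$ other labels, called *hosts*. Give each host $t=\lfloor(p-5)/2\rfloor$ *cells* of $M$ points. The total number $D$ of cells satisfies $d/36\le D\le d$.

In each cell, independently, a uniformly chosen *special* point carries the guest label. The other points are *ordinary* and carry the host label. Any unused probability goes to one extra point with a fixed host label. The masses chosen below depend only on whether a point is special, so the priors reveal nothing.

These labelings are linear. Choose distinct unit vectors $a_h\in\mathbb R^2$ for the hosts and $b_g\in\mathbb R^2$ for the guests. The points of a host $h$ with guest $g$ are

$$(a_h,b_g,1,u,\dots,u^{2t}),\qquad u=1,\dots,tM,$$

padded with zeros. The extra point has this form with $u=0$. Let $u_1,\dots,u_t$ be the special values of $h$. At a point $(a,b,1,u,\dots)$, give $h$ and $g$ the scores

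$$L(\langle a_h,a\rangle-1)+\prod_{i=1}^t(u-u_i)^2-\tfrac12\qquad\text{and}\qquad\langle b_g,b\rangle-1.$$

Unused labels score $-1$. At each point its own guest scores 0. Its own host scores $-1/2$ if the point is special and at least $1/2$ otherwise. For large $L$, all other scores are negative.

**A testing bound.** Let $w$ be the mass of a special point, and let $\ell$ ordinary points have total mass at least $w$. Call a cell *solved* if the output gives the guest label to its special point and to at most $\ell$ of its points in all. An unsolved cell contributes at least $w$ to the error.

Given the special point, the observations at the points of a cell are independent. They have a law $P_1$ at the special point and a law $P_0$ at the others. The remaining data are independent of this cell. Suppose that $P_1\le\zeta P_0$ on an event $G$. Then

$$\Pr(\text{solved})\le P_1(G^c)+\zeta\ell/M.\tag{8}$$

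Indeed, on $G$ we may replace $P_1$ by $P_0$ at the cost of a factor $\zeta$. The output then becomes independent of the special point, which lies in a list of at most $\ell$ points with probability at most $\ell/M$.

**Proof of (a).** Take $s=1$, $M=6$ and $\ell=1$, and give every cell point mass $1/(16n)$. The unlabeled sample is uninformative. Reveal the full labeled sample, and let $G$ be the event that no guest label is seen at the point. Then $P_1(G^c)\le1/16$ and we may take $\zeta=1$. By Eq.(8), each cell is unsolved with probability at least $3/4$, for every $j$.

Hence, for some instance, the expected fraction of unsolved cells has mean at least $3/4$ over $j$. This fraction is at most 1, so it is at least $1/2$ for at least half of the classes. These classes have $\varepsilon_j\ge D/(32n)$.

**Proof of (b).** Put $m_0=\min(n,n_u)$, $\kappa=m_0/n$ and $\nu=m_0/D\ge1$. Set

$$v_0=1+\Big\lfloor\frac{\log\nu}{2\log(e/\kappa)}\Big\rfloor,\qquad \sigma=\frac{v_0}{16},\qquad \ell=\lceil1/\kappa\rceil,\qquad M=\ell\lceil6\sqrt\nu\rceil.$$

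Give special points mass $w=\sigma/m_0$ and ordinary points mass $\sigma/n$. We have $v_0\le1+\log\sqrt\nu\le\sqrt\nu$ and $M\kappa\le14\sqrt\nu$. So a cell has mass at most $(M\kappa+1)\sigma/m_0\le1/D$, as required.

Consider a cell whose guest is the negative class. If $n_u\le n$, the labeled and unlabeled counts at a point have laws

$$P_0=\mathrm{Poi}(\sigma)\otimes\mathrm{Poi}(\sigma\kappa),\qquad P_1=\delta_0\otimes\mathrm{Poi}(\sigma).$$

If $n_u>n$, the marginal does not depend on the special points. The unlabeled sample is then uninformative, so we may take $n_u=n$.

The likelihood ratio at the counts $(0,v)$ is $e^{\sigma\kappa}\kappa^{-v}$. On $G=\{v<v_0\}$ it is at most $e^{1/16}(e/\kappa)^{v_0-1}\le e^{1/16}\sqrt\nu$. Markov's inequality gives $P_1(G^c)\le1/16$. By Eq.(8), the cell is solved with probability at most $1/16+e^{1/16}/6<1/4$.

Each guest has $D/s$ cells. Averaging as in (a), some instance has at least $s/2$ guests with

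$$\varepsilon_j\ge\frac{Dv_0}{32\,s\,m_0}\ge\frac{D\log(en/D)}{96\,s\,m_0\log(en/m_0)}.$$

The second step uses $v_0\ge\frac13\big(1+\log\nu/\log(e/\kappa)\big)$. Since $d/36\le D\le d$ and $m_0\log(en/m_0)\le2N$, this proves (b). ∎

## References

[Brukhim *et al.*, 2022] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

[Catoni, 2007] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS Lecture Notes, 2007.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[Han, 1978] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36, 1978.

[Hanneke *et al.*, 2026] S. Hanneke, Q. Meng, S. Moran, and A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

[Hopkins *et al.*, 2022] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

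[Last and Penrose, 2017] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[Li *et al.*, 2025] Z. Li, M. Wei, P. Ying, and X. Xu. ESA: Example sieve approach for multi-positive and unlabeled learning. In *WSDM*, 2025.

[Liu *et al.*, 2002] B. Liu, W. S. Lee, P. S. Yu, and X. Li. Partially supervised classification of text documents. In *ICML*, 2002.

[Mansouri and Ben-David, 2025] F. Mansouri and S. Ben-David. Learning from positive and unlabeled examples: Finite size sample bounds. arXiv:2507.07354, 2025.

[Pabbaraju, 2026] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[Shu *et al.*, 2020] S. Shu, Z. Lin, Y. Yan, and L. Li. Learning from multi-class positive and unlabeled data. In *ICDM*, 2020.

[Vontobel, 2013] P. O. Vontobel. The Bethe permanent of a nonnegative matrix. *IEEE Transactions on Information Theory*, 59, 2013.

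[Xu *et al.*, 2017] Y. Xu, C. Xu, C. Xu, and D. Tao. Multi-positive and unlabeled learning. In *IJCAI*, pages 3182–3188, 2017.

[Zheng and Raskutti, 2023] L. Zheng and G. Raskutti. High-dimensional multi-class classification with presence-only data. arXiv:2304.09305, 2023.
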